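\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\algrule}{\par\noindent\rule[0.04in]{\linewidth}{0.01in}\par\noindent}

\begin{document}
\title{Near-Optimal Selective Fair Scheduling\\ over Independent Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A selective fair scheduler blocks some users and is $\alpha$-fair to the others. Destounis, Paschos and Gesbert proposed to maximize its throughput under a Service Level Agreement (SLA) on blocking by admitting the strongest users. They assumed stochastically ordered channels, statistically identical subscribers and time scale separation. We show that under these assumptions such a policy may obtain only an $O(1/\sqrt K)$ fraction of the optimum with $K$ users, and that exact user selection is NP-hard. We then give an approximation scheme for arbitrary independent channels with finitely many rates, one user served per slot, and any fixed $\alpha\in(0,\infty)$. Over i.i.d.\ scheduling realizations it yields an online policy that knows no statistics, meets a separate SLA for each subscriber on every sample path up to $O(V)$ extra blockings, and loses $O(\delta+K/V)$ of the peak rate, for tunable $\delta$ and $V$. For fixed accuracy $\delta$ and a fixed rate set, selection costs $K\,\mathrm{polylog}\,K$ operations, and it suffices that realizations last $O(K\log K)$ slots. The cost is exponential in $\delta^{-1}$, up to logarithmic factors in the exponent. For correlated channels, user selection has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.
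\end{abstract}

\section{Introduction}

A fair wireless scheduler spends airtime on users who turn it into little data. The fraction of total throughput lost in this way is the Price of Fairness ($PoF$) \cite{pof}. To reduce it, Destounis, Paschos and Gesbert \cite{dpg} introduced \emph{selective fairness}, where the base station admits a set of users and is $\alpha$-fair within that set. An SLA limits how often a subscriber may be left out. Their main result \cite[Cor.~3]{dpg} states that their Online Selective Fair (OSF) scheduler meets the SLA and comes within $O(1/V)$ of the best throughput. It assumes i) time scale separation, ii) statistically identical users, and iii) stochastically ordered channels. \emph{For channels that are independent across users, as in \cite{dpg}, we approach the optimum to any fixed accuracy without ii) and iii). We also replace i) by an explicit realization length that is nearly linear in the number of users.}

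We first study a single scheduling problem. The policies of \cite{dpg} examine only the $K$ sets formed by the strongest users. This is justified there by the assertion that a larger throughput region has a fair point with a larger sum. The assertion is false, and we give an example where the conclusions of \cite[Cors.~2 and~3]{dpg} fail by a factor of order $\sqrt K$. Exact selection is in fact NP-hard for ordered channels. Two results of \cite{dpg} are unaffected: Theorem~3, which assumes that a set of strongest users is optimal, and Theorem~4, which maximizes over all $2^K$ sets with known throughputs. We replace this maximization by an approximation scheme (Theorem~\ref{th:select}). The main step shows that, up to a small error, a user affects the fair throughputs of the others only through a few additive \emph{loads}. Their number depends on the accuracy alone.

We then turn to a sequence of scheduling problems with unknown statistics. We prove that, for fixed accuracy and rates, $O(K\log K)$ observed slots determine all $2^K$ selective fair vectors at once. Adding one virtual queue per subscriber gives our main result, Theorem~\ref{th:main}. It covers subscribers with different spatial distributions, a case left open in \cite{dpg}.

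\subsection{Related work}

For a fixed user set, the Gradient-Based Scheduler (GBS) converges to the fair point \cite{kushner,stolyar}, and convergence times of opportunistic schedulers are studied in \cite{neely17}. Those works maximize a concave utility. Our objective is the sum of the coordinates of that maximizer, as a function of the user set. The closest work is \cite{dpg}, and we know of no earlier approximation scheme for its problem. Preselecting the buyers of a market is a problem of similar type, with different solution concepts \cite{bilo}.

Approximation schemes are known for choosing independent random variables with a large expected maximum \cite{chen,mehta,segev} or top-$k$ sum \cite{liu}. From this line of work, especially \cite{segev}, we borrow the idea of guessing the law of a maximum and matching it through additive contributions. There the variables are given in advance. Here each variable is scaled by a weight that depends on the whole selected set, and the objective is not the maximum that the scheduler computes. Lemmas~\ref{lem:compare}--\ref{lem:complete} deal with these two difficulties.

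Several other ingredients are known. The Nash solution is not monotone in the feasible set \cite{kalai}. The exact case of Lemma~\ref{lem:compare} uses the kind of argument that proves monotonicity in resources and population in fair division \cite{segal}; we need a version that tolerates errors. Rounding the states of a dynamic program goes back to \cite{ibarra}. Bernstein bounds on empirical marginals are used for auctions in \cite{guo}, and estimation of one market equilibrium is studied in \cite{liao}. The virtual queue analysis follows \cite{neely10,dpg}, and our per-slot rule is online gradient ascent \cite{zinkevich}.

\section{System model}

\subsection{Wireless downlink}

A base station has unlimited data for $K$ users and serves at most one per slot. Before deciding in slot $t$, it observes the rates $R(t)=(R_1(t),\dots,R_K(t))$. These vectors are i.i.d.\ copies of $R$. Rates lie in a known set of size $L$ contained in $\{0\}\cup[1/\rho,1]$, so throughput is measured in units of the peak rate.

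\begin{assumption}[Independent channels]\label{as:ind}
$R_1,\dots,R_K$ are independent. Their laws are otherwise arbitrary.
\end{assumption}

A \emph{rule} on a user set $S$ serves $k\in S$ with probability $\phi_k(R)$ and idles with probability $1-\sum_k\phi_k(R)$. It gives user $k$ the throughput $\E[\phi_kR_k]$. These vectors form the compact convex region $\mathcal X(S)$. The notions of this section also apply to any law of $R$ on $[0,1]^K$.

\subsection{Fairness and its price}

Fix $\alpha\in(0,\infty)$. Let $g(x)=x^{1-\alpha}/(1-\alpha)$, or $g(x)=\log x$ if $\alpha=1$. A user whose rate is almost surely zero gets zero throughput and is omitted from utilities and scores.

\begin{definition}[Selective fair vector \cite{dpg}]
The vector $x^S$ is the unique maximizer of $\sum_{k\in S}g(x_k)$ over $\mathcal X(S)$. Its total throughput is $T(S)=\sum_kx^S_k\in[0,1]$.
\end{definition}

Since $g'(0+)=\infty$, every user of $S$ with $\E R_k>0$ has $x^S_k>0$. By first-order optimality, whenever some user of $S$ has a positive rate, a rule attaining $x^S$ serves a user with the highest \emph{score} $R_k/(x^S_k)^\alpha$. The price of fairness of $S$ is $1-T(S)/\E\max_{k\le K}R_k$.

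Logarithms are natural unless a base is shown, and constants in $O(\cdot)$ may depend on $\alpha$. An \emph{operation} is an arithmetic operation, a comparison, or an evaluation of $\exp$ or $\log$.

\section{Approximating the optimal Price of Fairness}

Given real admission rewards $q_k$, write $q(S)=\sum_{k\in S}q_k$. For $0\le s_{\min}\le K$, consider
\begin{equation}\label{eq:problem}
\max\{T(S)+q(S):\ |S|\ge s_{\min}\}.
\end{equation}
The case $q=0$ is the $PoF$ minimization of \cite{dpg}. Later the rewards will be virtual queue lengths.

\subsection{Limits of ordered and exact selection}

Channels are \emph{stochastically ordered} if the users can be indexed so that $\PP(R_k>r)$ is nonincreasing in $k$ for every $r$. A \emph{prefix} is then a set $\{1,\dots,i\}$. Prefixes can be poor choices, because a user who is usually in outage takes almost no airtime, while a stronger one may take a full share.

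\begin{proposition}\label{prop:prefix}
Let $\alpha=1$, $n\ge2$ and $K=n^2+n+1$. There are independent, stochastically ordered channels with the following properties.
\begin{enumerate}
\item For $s_{\min}=n^2+1$, every feasible prefix has $T\le2/n$, while some feasible set has $T\ge1-1/n$.
\item Let these channels be assigned to the subscribers by a uniformly random permutation in each realization, and allow each subscriber a blocking frequency $n/K$. Every policy that admits prefixes and meets this SLA has long-run average $T$ at most $3/n$. The optimum is at least $1-1/n$.
\end{enumerate}
\end{proposition}

For $n=19$ the SLA is about $95\%$. A prefix policy such as OSF then obtains less than $0.16$, although more than $0.94$ is possible. This is a worst-case example, and it does not concern the Rayleigh simulations of \cite{dpg}.

\begin{proposition}\label{prop:hard}
Let $\alpha=1$ and $q=0$. The following hold with fixed sets of four rates.
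\begin{enumerate}
\item Problem \eqref{eq:problem} is NP-hard for independent, stochastically ordered channels.
\item For correlated channels, given by a list of joint states, there is $\delta_0>0$ such that solving \eqref{eq:problem} within additive error $\delta_0$ is NP-hard.
\end{enumerate}
\end{proposition}

We therefore seek an approximation under Assumption~\ref{as:ind}. All proofs are collected in the Appendix.

\subsection{Certifying fair throughputs}

Fix an accuracy $\delta\in(0,1/2]$ and put
\[
h=\delta/100,\qquad J=\lceil h^{-1}\log(1/h)\rceil .
\]
To bound $x^S$ from below, we propose a target $u_k$ for each user. It then suffices to meet the targets with a rule that nearly maximizes $R_k/u_k^\alpha$. The next two lemmas hold for any law of $R$ on $[0,1]^K$.

\begin{lemma}[Comparison]\label{lem:compare}
Let $\psi$ be a rule on $S$ with $\E[\psi_kR_k]\ge u_k\ge0$ for all $k\in S$. Suppose that for some $\eta\ge0$, almost surely,
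\begin{equation}\label{eq:near}
\psi_kR_k>0\quad\Longrightarrow\quad R_iu_k^\alpha\le e^\eta R_ku_i^\alpha\ \text{ for all }i\in S.
\end{equation}
If $\eta=0$, then $x^S\ge u$. More generally, let $\kappa\ge1$ bound the ratio of any two positive targets. Then $x^S\ge e^{-2h}u$, provided that
\begin{equation}\label{eq:eta}
\eta\le\alpha h/m\quad\text{for an integer }m\ge\min\{K,\ (1+\alpha)h^{-1}\log(eK\kappa)\}.
\end{equation}
\end{lemma}

Some users are served only in rare states where all their competitors have low scores. Describing such states would take too many parameters. We remove them by forcing the scheduler to idle, and the next lemma bounds the cost.

\begin{lemma}[Idling]\label{lem:idle}
Let $x'$ maximize $\sum_{k\in S}g(x_k)$ over rules on $S$ whose overall idling probability is at least $h$. Then $x'\le x^S$ and $\|x^S-x'\|_1\le h$.

Moreover, put $Y_k=R_k/(x'_k)^\alpha$. There is $y\ge0$ such that an optimal rule serves only maximizers of $Y_k$, always serves when $\max_kY_k>y$, and idles when $\max_kY_k<y$. If $y>0$, it idles with probability exactly $h$.
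\end{lemma}

\subsection{Plans and loads}

Define
\[
H_k(r)=-\log\PP(R_k\le r)\in[0,\infty],\qquad r\ge0 .
\]
Let $c_j=e^{-(j-1)h}-e^{-jh}$ for $j<J$, and let $c_J=e^{-(J-1)h}\ge h$.

\begin{definition}[Plan]
Fix $\eta>0$ and \emph{thresholds} $\theta_1\ge\dots\ge\theta_J>0$. A \emph{plan} for user $k$ consists of a target $u\ge0$ and finite \emph{loads} $0\le a_1\le\dots\le a_J$ such that
\begin{align}
&a_j\ge H_k(e^\eta\theta_ju^\alpha)\quad\text{for all }j,\label{eq:p1}\\
&\sum_{j=1}^Jc_j\int_0^1\min\{a_j,\,H_k(\theta_ju^\alpha),\,H_k(r)\}\,dr\ \ge\ u.\label{eq:p2}
\end{align}
A \emph{loose plan} is defined in the same way, with $e^{-2h}u$ on the right of \eqref{eq:p2}.
\end{definition}

The threshold $\theta_j$ stands for the $e^{-jh}$-quantile of the highest score. Condition \eqref{eq:p1} charges the user for its chance of exceeding each threshold. Condition \eqref{eq:p2} says that it earns its target against this competition. Given the thresholds, neither condition involves another user. The users interact only through the sums of their loads.

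\begin{lemma}[Plans give lower bounds]\label{lem:sound}
Let Assumption~\ref{as:ind} hold. Suppose each $k\in S$ has a loose plan $(u_k,a_{k1},\dots,a_{kJ})$, with common thresholds and a common $\eta$ satisfying \eqref{eq:eta}. If $\sum_{k\in S}a_{kj}\le(j+4)h$ for all $j$, then $x^S\ge e^{-9h}u$.
\end{lemma}

For the converse, put $u_*=h^2/(4K\rho(2\rho)^{1/\alpha})$. For a given $\eta$, define the grids
\[
\mathcal U=\{0\}\cup\big(\{u_*e^{i\eta/(3\alpha)}:i=0,1,\dots\}\cap[0,1]\big),\qquad
\Theta=\{e^{i\eta/3}/(2\rho):i=0,\dots,i_*\},
\]
where $i_*$ is the first index with $e^{i_*\eta/3}/(2\rho)\ge u_*^{-\alpha}$.

\begin{lemma}[Every set has accurate plans]\label{lem:complete}
Let Assumption~\ref{as:ind} hold and let $0<\eta\le\alpha h$. For every $S$ there are thresholds in $\Theta$, and plans for the users of $S$ with targets in $\mathcal U$, such that
\[
\sum_{k\in S}a_{kj}\le(j+1)h\ \text{ for all }j,\qquad\|x^S-u\|_1\le2h,\qquad\|u\|_1\le1 .
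\]
\end{lemma}

\subsection{Minimizing $PoF$ with plans}

For each choice of thresholds we are left with a knapsack problem in $J$ dimensions. We solve it on a balanced tree, so that each load is rounded only $O(\log 2K)$ times.

\algrule\textbf{Plan Search:}\algrule
\textbf{Input:} the marginal laws, $q$, $s_{\min}$ and $\delta$.

\noindent\textbf{Initialize:} Set $\eta=\alpha h/\lceil(1+\alpha)h^{-1}\log(eK/u_*)\rceil$. Place the users at the leaves of a binary tree of depth $d=\lceil\log_2K\rceil$. Set $b=(1+\frac1{J+2})^{1/(d+1)}$. Let $\mathcal A$ consist of $0$ and the numbers $b^ih/K\le(J+3)h$, $i=0,1,\dots$

\noindent\textbf{Iterate over nonincreasing $\theta\in\Theta^J$:} Each tree node stores entries (load vector, count, value). For each load vector and count it keeps only an entry of largest value.
\begin{enumerate}
\item \emph{Leaves:} For user $k$, create the blocking entry $(0,0,0)$. For each plan $(u,a)\in\mathcal U\times\mathcal A^J$, create $(a,1,u+q_k)$.
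\item \emph{Merging:} At an inner node, add each entry of one child to each entry of the other. Round the loads up to $\mathcal A$, discarding the sum if this is impossible.
\item \emph{Root:} Retain the entries with count at least $s_{\min}$ and $j$-th load at most $(j+3)h$ for all $j$.
\end{enumerate}
\textbf{Output:} the admitted set $S$ and targets $u$ of a retained entry with the largest value over all $\theta$.
\algrule

The running time involves the factor
\begin{equation}\label{eq:M}
M=\big(\delta^{-1}\log(4K\rho)\big)^{O(\delta^{-1}\log(1/\delta))},
\end{equation}
which is polylogarithmic in $K\rho$ for fixed $\delta$.

\begin{theorem}\label{th:select}
Under Assumption~\ref{as:ind}, Plan Search returns a set with $|S|\ge s_{\min}$ and targets $u$ such that
\[
T(S)+q(S)\ge\max_{|S'|\ge s_{\min}}\{T(S')+q(S')\}-\delta,\qquad\|x^S-u\|_1\le\delta .
\]
It uses at most $K(K+L)M$ operations, and at most $KLM$ if $s_{\min}=0$.
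\end{theorem}

The error does not grow with $q$, which will let us enforce the SLAs. For $q=0$ the error can also be made relative.

\begin{corollary}\label{cor:rel}
Under Assumption~\ref{as:ind} and for a fixed rate set, a set with $|S|\ge s_{\min}$ and $T(S)\ge(1-\delta)\max_{|S'|\ge s_{\min}}T(S')$ can be found in $f(\delta)K^3$ operations, for some function $f$. Its $PoF$ is within $\delta$ of the minimum.
\end{corollary}

\section{Stochastic selective fairness with individual SLAs}

The system now passes through i.i.d.\ scheduling realizations $Z_1,Z_2,\dots$, distributed as $Z$. Realization $Z_n$ specifies the active set $\mathcal K_n=\mathcal K(Z_n)\subseteq\{1,\dots,K\}$, the rate laws of the active users, and a length of $\ell_n$ slots. Given $Z_n$, the rates are independent across users and slots, and independent of the past. The law of $Z$ is arbitrary, so activity and location may differ between subscribers and may be correlated. The base station sees only the active set and the rates.

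Subscriber $k$ has its own blocking allowance $\epsilon_k\in[0,1]$. Write $T_Z(S)$ and $x_Z^S$ for the fair quantities under $Z$. Our benchmark is
\begin{equation}\label{eq:opt}
T^*=\sup\big\{\E\,T_Z(S):\ \PP(k\in S)\ge(1-\epsilon_k)\,\PP(k\in\mathcal K(Z))\text{ for all }k\big\},
\end{equation}
where $S\subseteq\mathcal K(Z)$ ranges over all randomized functions of $Z$. With equal allowances this is the stochastic problem of \cite{dpg}. The benchmark knows all statistics and has no computational limit.

\section{A stochastic selective fair policy}

\subsection{Learning the selective fair throughputs}

Put
\[
\tau=\big\lceil64(J+2)K\rho\,h^{-5}\log(2KL/h)\big\rceil .
\]

\begin{lemma}\label{lem:learn}
Let Assumption~\ref{as:ind} hold. Let $\hat x^S$ be the selective fair vector under the product of the empirical marginals of $\tau$ slots. Then
$\E\max_S\|\hat x^S-x^S\|_1\le26h$.
\end{lemma}

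No lower bound on the probabilities of the individual rates is needed.

\subsection{Online selection and scheduling}

Let $\mu_k(t)$ equal $R_k(t)$ if user $k$ is served in slot $t$, and zero otherwise.

\algrule\textbf{Learn--Plan--Serve (LPS):}\algrule
\textbf{Initialize:} Choose $V>0$ and $\delta\in(0,1/2]$. Set $Q_k(1)=0$ for all $k$.

\noindent\textbf{Iterate over realizations $n$:}
\begin{enumerate}
\item \emph{Learning:} Record the rates of the active users for $\tau$ slots. Any scheduler may run meanwhile.
\item \emph{Admission:} Run Plan Search on $\mathcal K_n$ with the empirical marginals, $q_k=Q_k(n)/V$ and $s_{\min}=0$. Call the output $(S_n,u)$.
\item \emph{Queue update:} For every $k$, set
$Q_k(n+1)=\big[Q_k(n)+(1-\epsilon_k)\mathbf 1_{\{k\in\mathcal K_n\}}-\mathbf 1_{\{k\in S_n\}}\big]^+$.
\item \emph{Scheduling:} Start from $\lambda=0$. In each remaining slot, serve a maximizer of $\lambda_kR_k(t)$ over $S_n$. Then replace each $\lambda_k$ by the projection of $\lambda_k+h(u_k-\mu_k(t))$ on $[0,1]$.
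\end{enumerate}
\algrule

Let $\bar x(n)$ be the vector of delivered rates, averaged over all $\ell_n$ slots of realization $n$.

\begin{theorem}[Near-optimality of LPS]\label{th:main}
Let the realizations be i.i.d., with independent channels within each. Suppose each lasts at least
\[
\tau/h=O\big(K\rho\,\delta^{-7}\log(1/\delta)\log(2KL/\delta)\big)
\]
slots. Then LPS has the following properties.
\begin{enumerate}
\item \emph{SLA:} On every sample path and every interval of realizations, a subscriber $k$ that is active $A$ times is blocked at most $\epsilon_kA+2V+1$ times.
\item \emph{Efficiency:} For every $N\ge1$,
\[
\frac1N\sum_{n=1}^N\E\,T_{Z_n}(S_n)\ \ge\ T^*-\delta-\frac K{2V}.
\]
\item \emph{Fairness:} For every $n$, the total shortfall from the exact selective fair vector satisfies
\[
\E\,\big\|(x_{Z_n}^{S_n}-\bar x(n))^+\big\|_1\le\delta .
\]
\end{enumerate}
In particular, $\frac1N\sum_{n\le N}\E\|\bar x(n)\|_1\ge T^*-2\delta-K/(2V)$. The policy uses $O(K)$ operations per slot and at most $KLM$ further operations per realization.
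\end{theorem}

We add two remarks. First, part 3) is an additive guarantee, so it says little about a single user whose fair throughput is below $\delta$. Parts 1) and 2) do not depend on step 4), however. One may run GBS on $S_n$ in that step, and under time scale separation each admitted user then receives its fair throughput in the sense of \cite{dpg}.

Second, the length of a realization must grow linearly in $K$. Take $K$ users of constant rate $1$ who must all be admitted. In $K/2$ slots at least half of them receive nothing, so the shortfall is at least $1/2$.

\section{Conclusions}

Ordering the channels does not make selective fairness easy, but independence makes it approximable to any fixed accuracy. The resulting policy handles unknown statistics, heterogeneous subscribers and finite realizations. Our constants are large, and we make no claim about performance at practical parameter values. We leave open whether the running time can be polynomial in $1/\delta$, and whether the results extend to max-min fairness or to serving several users per slot.

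\appendix

\begin{IEEEproof}[Proof of Proposition \ref{prop:prefix}]
User $1$ has constant rate $1$. The next $n$ users have constant rate $1/n$. The last $n^2$ users have rate $1/n$ with probability $n^{-3}$, and rate $0$ otherwise. These channels are ordered.

For $\alpha=1$, the score of a constant-rate user is the reciprocal of its time share. Each such admitted user is sometimes served, so their scores are equal, and hence so are their time shares. A prefix of length greater than $n$ therefore has $T\le\frac1{n+1}+\frac1n\le\frac2n$.

Now block exactly the $n$ middle users. User $1$ is served whenever the last $n^2$ users all have rate zero, so $T\ge(1-n^{-3})^{n^2}\ge1-1/n$. This proves 1).

Under random permutations this choice blocks each subscriber with probability $n/K$. Any policy meeting the SLA blocks at most $n$ users per realization on average. A prefix of length at most $n$ blocks more than $n^2$ users, so such prefixes have frequency at most $1/n$. The average of $T$ is thus at most $1/n+2/n$.
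\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:hard}]
We use integer rates, since a common rescaling only rescales $T$.

1) Given positive integers $n_1,\dots,n_{2s}$ with sum $2N$, it is NP-complete to decide whether some $s$ of them sum to $N$ \cite[SP12]{gj}. Put $\nu=1/(100sN^2)$ and $z_k=1-\nu n_k$. By bisection, find a rational $c\in(0,1)$ of polynomial size such that $z_*=5c^s/4$ satisfies $|z_*-(1-\nu N)|\le\nu/8$. Then
\[
0.79\le c^s\le0.8,\qquad \tfrac1{5s}\le1-c\le0.21,\qquad\nu n_k\le(1-c)/10 .
\]
User $0$ has constant rate $6$. User $k\ge1$ has rates in $\{0,1,3\}$, with $\PP(R_k=0)=cz_k$ and $\PP(R_k\le1)=z_k^2$. This is valid because $z_k\ge c$, and the channels are ordered. Take $s_{\min}=s+1$.

Consider $S=\{0\}\cup I$. For $k\ge1$ we have $1-c\le\E R_k\le1.5(1-c)<1/3$. All users $k\ge1$ have rate zero simultaneously with probability at least $c^{2s}(1-2\nu N)>0.6$. Hence user $0$ has score below $2$, while any other user with a positive rate has score above $3$. So user $0$ is served exactly when all users of $I$ have rate zero.

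It follows that $0.6\,\E R_k\le x_k^S\le\E R_k$ for $k\in I$. These throughputs are within a factor $2.5$ of one another, so rate $3$ always beats rate $1$. With $z_I=\prod_{k\in I}z_k$, we obtain
\[
T(S)=(1-c^{|I|}z_I)+2(1-z_I^2)+6c^{|I|}z_I=3+5c^{|I|}z_I-2z_I^2 .
\]
If $|I|=s$, this equals $3+2z_*^2-2(z_I-z_*)^2$. Also $|z_I-(1-\nu\sum_{k\in I}n_k)|\le2\nu^2N^2\le\nu/8$. Thus $|z_I-z_*|\le\nu/4$ if $\sum_{k\in I}n_k=N$, and $|z_I-z_*|\ge3\nu/4$ otherwise.

If $|I|>s$, then $T(S)\le3+2c^2z_*^2\le3+2z_*^2-\frac1{5s}$. Sets without user $0$ have $T\le3$. The optimum is therefore at least $3+2z_*^2-\nu^2/2$ exactly when the answer is yes.

2) For some $\beta>0$, it is NP-hard to approximate minimum vertex cover in cubic graphs within $1+\beta$ \cite{ak}. Take a cubic graph with $n\ge4$ vertices and minimum cover size $v\ge n/2$. Create a user of constant rate $2$ and one user per vertex. For each edge there is a state in which its two ends have rate $3$. For each vertex there is a state in which it has rate $1$. Each of these states has probability $1/(10n)$, and one further state has probability $3/4$. All unspecified vertex rates are zero. Take $s_{\min}=1$.

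Sets without the constant user have $T\le3/4$. If it is admitted, its score is at most $4/3$. A vertex user has mean rate $1/n$, so its positive scores are at least $4$. Admitting the constant user and a vertex set $I$ that covers $e(I)$ edges therefore gives
\[
T=2+\frac{e(I)-|I|}{10n}.
\]
The set $I$ extends to a cover of size at most $|I|+3n/2-e(I)$. Hence the maximum of $e(I)-|I|$ is $3n/2-v$. An error of $\delta_0<1/3$ times the peak rate $3$ thus yields a cover of size at most $v+30\delta_0n\le(1+60\delta_0)v$. Choose $\delta_0\le\beta/60$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:compare}]
Write $x=x^S$, let $\phi$ attain it, and let $p=\max_{i\in S}R_i/x_i^\alpha$. We may assume $u\ne0$. If $u_k>0$, then $x_k>0$, and we put $d_k=\log(u_k/x_k)$. Define
\[
D=\max_kd_k,\qquad A(s)=\{k:u_k>0,\ d_k\ge s\},\qquad B(s)=\sum_{k\in A(s)}x_k^{1-\alpha}.
\]
Consider a state with $\psi_kR_k>0$ for some $k\in A(s+\eta/\alpha)$, and let $i$ attain $p$. Then $R_i>0$, and \eqref{eq:near} forces $u_i>0$. Moreover,
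\[
e^{\alpha d_i}\frac{R_i}{u_i^\alpha}\ge e^{\alpha d_k}\frac{R_k}{u_k^\alpha}\ge e^{\alpha d_k-\eta}\frac{R_i}{u_i^\alpha},
\]
so $i\in A(s)$. Thus $\sum_{i\in A(s)}\phi_i=1$ in this state. Consequently
\begin{equation}\label{eq:growth}
B(s)=\E\Big[p\sum_{i\in A(s)}\phi_i\Big]\ge\sum_{k\in A(s+\eta/\alpha)}\frac{\E[\psi_kR_k]}{x_k^\alpha}\ge e^sB(s+\eta/\alpha).
\end{equation}
If $\eta=0$, taking $s=D$ gives $D\le0$.

Otherwise we may take $\eta=\alpha h/m$. Suppose that $D>2h$, and apply \eqref{eq:growth} at $s=D-ih/m$ for $i=1,\dots,m$. Each step multiplies $B$ by more than $e^h$. This produces $m+1$ distinct nested nonempty sets, so $m<K$.

Let $k$ attain $D$. Every $i\in A(D-h)$ has $x_i/x_k\in[1/\kappa,\kappa e^h]$, so
\[
e^{mh}<\frac{B(D-h)}{B(D)}\le K(\kappa e^h)^{|1-\alpha|}\le(eK\kappa)^{1+\alpha}.
\]
Together the two bounds on $m$ contradict \eqref{eq:eta}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:idle}]
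Omit users with $\E R_k=0$, and assume some user remains. The attainable pairs (throughput vector, idling probability) form a convex set. It is compact, by weak* compactness of the set of rules. So $x'$ exists, and it is positive because $g'(0+)=\infty$.

The idling constraint is strictly feasible at a point of finite utility, so it has a Lagrange multiplier $y\ge0$. By first-order optimality, an optimal rule $\psi$ maximizes
\[
\E\Big[\sum_k\psi_kY_k+y\Big(1-\sum_k\psi_k\Big)\Big]
\]
over all rules. Pointwise maximization and complementary slackness give the stated form of $\psi$. Lemma~\ref{lem:compare} with $\eta=0$ gives $x'\le x$, where $x=x^S$. If $y=0$, then $x'=x$.

Let $y>0$ and $p=\max\{y,\max_kY_k\}$. Then $\E p=\sum_k(x'_k)^{1-\alpha}+yh$. Let $\phi$ attain $x$. It can idle only when all rates vanish, so we may take $\sum_k\phi_k=1$. We have
\[
\sum_k(x'_k)^{1-\alpha}=\sum_k\frac{x'_k}{x_k}\E[\phi_kY_k]\le\E\Big[p\sum_k\phi_k\frac{x'_k}{x_k}\Big].
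\]
Hence $\E[p\sum_k\phi_k(1-x'_k/x_k)]\le yh$. All terms are nonnegative and $p\ge y$, so $\sum_k(1-x'_k/x_k)\E\phi_k\le h$. Since $x_k\le\E\phi_k$, this gives $\sum_k(x_k-x'_k)\le h$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:sound}]
Let $G_k(z)=\min\{r\ge0:H_k(r)\le z\}$. Then $G_k(z)>r$ if and only if $z<H_k(r)$. So we may write $R_k=G_k(E_k)$, with independent unit exponential variables $E_k$. Also $\int_0^zG_k=\int_0^1\min\{z,H_k(r)\}\,dr$. For $0=z_0\le\dots\le z_J$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_jc_j\int_0^1\min\{z_j,H_k(r)\}\,dr=\sum_je^{-(j-1)h}\int_{z_{j-1}}^{z_j}G_k(z)\,dz .
\end{equation}

Put $z_{k0}=0$ and $z_{kj}=\min\{a_{kj},H_k(\theta_ju_k^\alpha)\}$, which is nondecreasing in $j$. Serve user $k$ if, for some $j$,
\[
E_k\in[z_{k,j-1},z_{kj})\quad\text{and}\quad E_i\ge z_{ij}\ \text{ for all }i\in S\setminus\{k\}.
\]
At most one user qualifies. Indeed, if $k$ and $k'\neq k$ qualified with indices $j\le j'$, then $E_k<z_{kj}\le z_{kj'}\le E_k$. Conditioning on $R$ turns this procedure into a rule $\psi$.

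When $k$ is served with index $j$, we have $R_k>\theta_ju_k^\alpha$. For $i\ne k$, \eqref{eq:p1} gives $z_{ij}\ge H_i(e^\eta\theta_ju_i^\alpha)$, so $R_i\le e^\eta\theta_ju_i^\alpha$. These two inequalities imply \eqref{eq:near}.

By independence and the load bound,
\[
\E[\psi_kR_k]=\sum_je^{-\sum_{i\ne k}z_{ij}}\int_{z_{k,j-1}}^{z_{kj}}G_k(z)e^{-z}\,dz
\ge\sum_je^{-(j+4)h}\int_{z_{k,j-1}}^{z_{kj}}G_k(z)\,dz .
\]
By \eqref{eq:parts} and the loose form of \eqref{eq:p2}, this is at least $e^{-7h}u_k$. Scaling all targets changes neither \eqref{eq:near} nor $\kappa$. Apply Lemma~\ref{lem:compare} to $e^{-7h}u$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:complete}]
Users with $\E R_k=0$ get zero target and zero loads. Omit them, and assume some user remains.

\emph{Step 1: removing ties.} Let $\tilde R_k=R_ke^{-\sigma U_k}$, where the $U_k$ are independent uniform variables on $[0,1]$, independent of $R$, and $0<\sigma\le\min\{\eta/3,1/2\}$. The throughput region of $\tilde R$ on $S$ lies between $e^{-\sigma}\mathcal X(S)$ and $\mathcal X(S)$. Let $\tilde x$ be its fair vector. As $\sigma\to0$, each limit point of $\tilde x$ lies in $\mathcal X(S)$ and has at least the utility of $x^S$, so it equals $x^S$. Fix $\sigma$ with $\|\tilde x-x^S\|_1\le h/2$.

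Apply Lemma~\ref{lem:idle} to $\tilde R$, obtaining $x'$, $y$ and the scores $Y_k$. Then $\|x'-x^S\|_1\le3h/2$ and $\|x'\|_1\le1$. Positive values of $\tilde R_k$, and hence of $Y_k$, exceed $1/(2\rho)$ and carry no atoms. Put $y^+=\max\{y,1/(2\rho)\}$. Almost surely, data is delivered exactly when $\max_kY_k>y^+$, and it goes to the unique maximizer. Also $\PP(\max_kY_k\le y^+)\ge h$.

\emph{Step 2: thresholds.} Let $\Phi_k(v)=-\log\PP(Y_k\le v)$ and $\Phi=\sum_k\Phi_k$. By independence, $\Phi(y^+)\le\log(1/h)\le Jh$. On $[y^+,\infty)$ the function $\Phi$ is continuous, nonincreasing and eventually zero. Define
\[
y_j=\min\{v\ge y^+:\Phi(v)\le jh\},\qquad z_{kj}=\Phi_k(y_j),
\]
with $y_0=\infty$ and $z_{k0}=0$. Then $y_J=y^+$ and $\sum_kz_{kj}=\min\{jh,\Phi(y^+)\}$.

As in the previous proof, write $\tilde R_k=\tilde G_k(E_k)$, where $\tilde G_k\le G_k$. User $k$ receives data only if $E_k<z_{kJ}$. If $E_k\in[z_{k,j-1},z_{kj})$, then $Y_k\le y_{j-1}$, so $k$ is served only if every other score is at most $y_{j-1}$. When this interval is nonempty, $\sum_iz_{i,j-1}<\sum_iz_{ij}$, which forces $\sum_iz_{i,j-1}=(j-1)h$. Hence
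\begin{equation}\label{eq:service}
x'_k\le\sum_je^{-\sum_{i\ne k}z_{i,j-1}}\int_{z_{k,j-1}}^{z_{kj}}G_k(z)e^{-z}\,dz
\le\sum_je^{-(j-1)h}\int_{z_{k,j-1}}^{z_{kj}}G_k(z)\,dz .
\end{equation}
Let $\theta_j$ be the largest element of $\Theta$ not exceeding $y_j$.

\emph{Step 3: users with $x'_k\ge u_*$.} Round $x'_k$ down to $u_k\in\mathcal U$, and set $a_{kj}=z_{kj}$. We claim that
\[
H_k(e^\eta\theta_ju_k^\alpha)\le H_k(e^\sigma y_j(x'_k)^\alpha)\le z_{kj}\le H_k(y_j(x'_k)^\alpha)\le H_k(\theta_ju_k^\alpha).
\]
The middle inequalities follow from $e^{-\sigma}R_k\le\tilde R_k\le R_k$. If $\theta_j=\max\Theta$, then $\theta_ju_k^\alpha\ge1$ and all five terms vanish. Otherwise rounding lowers each of $y_j$ and $(x'_k)^\alpha$ by a factor at most $e^{\eta/3}$, which gives the outer inequalities. The claim yields \eqref{eq:p1}. Together with \eqref{eq:parts} and \eqref{eq:service}, it yields \eqref{eq:p2}.

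\emph{Step 4: users with $x'_k<u_*$.} We first check that $y^+\le(4K\rho)^\alpha$. This is clear if $y=0$. If $y>0$, data is delivered with probability $1-h\ge1/2$, so some user has $x'_i\ge1/(4K\rho)$. That user is sometimes served, so $y\le(x'_i)^{-\alpha}\le(4K\rho)^\alpha$.

By the choice of $u_*$, every positive value of $Y_k$ exceeds $(4K\rho)^\alpha$. So $k$ is served whenever $R_k>0$ and all other scores are at most $y^+$. This gives $x'_k\ge h\,\PP(R_k>0)/(2\rho)$. Thus $\PP(R_k>0)\le h/(2K)$ and $H_k(0)\le h/K$. Give this user the plan $u_k=0$, $a_{kj}=H_k(0)$.

The $j$-th loads now sum to at most $jh+h$. Finally $u\le x'$, and $\|x'-u\|_1\le\eta/(3\alpha)+Ku_*\le h/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:select}]
Take any $S'$ with $|S'|\ge s_{\min}$, and its thresholds and plans from Lemma~\ref{lem:complete}. Rounding loads up preserves the definition of a plan. At a leaf it replaces $a_{kj}$ by at most $b(a_{kj}+h/K)$, and each merge costs a further factor at most $b$. The $j$-th load at the root is therefore at most
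\[
b^{d+1}(j+2)h\le(j+3)h .
\]
Loads at other nodes are no larger, so none is discarded. By induction up the tree, each node holds an entry with these rounded loads and counts and at least this value. The value of the output thus satisfies
\begin{equation}\label{eq:value}
\|u\|_1+q(S)\ge T(S')+q(S')-2h .
\end{equation}

Since rounding is upward, the output plans satisfy the load bound of Lemma~\ref{lem:sound}. Condition \eqref{eq:eta} holds with $\kappa=1/u_*$. So $u\le e^{9h}x^S$, and $\|(u-x^S)^+\|_1\le e^{9h}-1\le10h$. Use \eqref{eq:value} once for a general $S'$ and once for $S'=S$. This gives
\begin{equation}\label{eq:sharp}
\begin{aligned}
T(S)+q(S)&\ge T(S')+q(S')-12h,\\
\|x^S-u\|_1&=T(S)-\|u\|_1+2\|(u-x^S)^+\|_1\le22h .
\end{aligned}
\end{equation}

The grids $\mathcal U,\Theta,\mathcal A$ have sizes polynomial in $\Gamma=\delta^{-1}\log(4K\rho)\ge2$. There are therefore $\Gamma^{O(J)}$ threshold vectors and load vectors. Testing a plan takes $O(JL)$ operations, because $H_k$ is a step function. Over the whole tree, $O(K^2)$ pairs of counts are merged. If $s_{\min}=0$, counts need not be stored, and there are only $K-1$ merges. Since $J=O(\delta^{-1}\log(1/\delta))$, the stated bounds follow.
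\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:rel}]
Let $\pi=\PP(\max_kR_k>0)$. If $\pi\le\delta$, admit everyone. A user is served whenever it alone has a positive rate, so $T\ge(1-\delta)\sum_k\E R_k$. No set has throughput above $\sum_k\E R_k$.

If $\pi>\delta$, admitting everyone shows that the optimum is at least $\delta/\rho$. Apply Theorem~\ref{th:select} with accuracy $\delta^2/\rho$. The inequality $(\log v)^c\le c^cv$, valid for $v\ge1$ and $c>0$, bounds \eqref{eq:M} by $K$ times a function of $\delta$ and $\rho$. The claim on $PoF$ follows from $T(S')\le\E\max_kR_k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:learn}]
Put
\[
\Lambda=(J+4)h,\qquad\gamma=\frac1{J+2}\le h,\qquad u_0=\frac{h^2}{K\rho},\qquad\zeta=\frac{hu_0}2,
\]
and write $\bar H=\min\{H,\Lambda\}$.

\emph{Step 1: stability.} Consider two product laws on the rate set, with functions $H_k$ and $H'_k$. Suppose that at all arguments
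\begin{equation}\label{eq:close}
\bar H'_k\le e^\gamma\bar H_k+\zeta,\qquad\bar H_k\le e^\gamma\bar H'_k+\zeta .
\end{equation}
Fix $S$, and let $x$ and $x'$ be its fair vectors under the two laws. We show that $\|x-x'\|_1\le24h$.

Take $\eta=\alpha h/K$, so that \eqref{eq:eta} holds for any targets. Take the thresholds and plans of Lemma~\ref{lem:complete} for the first law, and set $a'_{kj}=e^\gamma a_{kj}+h/K$. Since $e^\gamma\le1+\frac1{J+1}$,
\[
\sum_ka'_{kj}\le(j+3)h<\Lambda .
\]
By \eqref{eq:close}, $\bar H'_k(e^\eta\theta_ju_k^\alpha)\le a'_{kj}<\Lambda$. The truncation is thus inactive, and $(u_k,a'_k)$ satisfies \eqref{eq:p1} for the second law. We now obtain a loose plan for that law in each of three cases.

(a) Let $u_k\ge u_0$. By \eqref{eq:close} and $a_{kj}\le\Lambda$, for all $v,r\ge0$,
\[
\min\{a'_{kj},H'_k(v),H'_k(r)\}\ge e^{-\gamma}\big(\min\{a_{kj},H_k(v),H_k(r)\}-\zeta\big).
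\]
Since $\sum_jc_j=1$, the new left side of \eqref{eq:p2} is at least $e^{-\gamma}(u_k-\zeta)\ge e^{-2h}u_k$. Keep the target.

(b) Let $u_k<u_0$ and $H'_k(\theta_Ju_k^\alpha)\ge h/K$. For $r<1/\rho$ we have $H'_k(r)=H'_k(0)\ge h/K$. The term $j=J$ of \eqref{eq:p2} is therefore at least $c_Jh/(K\rho)\ge u_0$. Keep the target.

(c) Let $u_k<u_0$ and $H'_k(\theta_Ju_k^\alpha)<h/K$. Put $r_*=\min\{r\ge0:H'_k(r)<h/K\}$, and define a new target by $e^\eta\theta_J(u'_k)^\alpha=r_*$. Then $u'_k\le u_k$. Condition \eqref{eq:p1} holds because $\theta_j\ge\theta_J$ and $a'_{kj}\ge h/K$. If $u'_k=0$, then \eqref{eq:p2} is trivial. Otherwise $H'_k(\theta_J(u'_k)^\alpha)\ge h/K$ by minimality of $r_*$, and the estimate in (b) applies.

Lemma~\ref{lem:sound} now gives $x'_k\ge e^{-9h}u_k$ whenever $u_k\ge u_0$. Thus
\[
\|(x-x')^+\|_1\le\|x-u\|_1+9h\|u\|_1+Ku_0\le12h .
\]
Exchanging the two laws proves the claim.

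\emph{Step 2: sampling.} Let $H'_k$ come from the empirical marginal. Put $w=\log(2KL/h)$ and $\beta=\gamma h/4$. There are at most $KL$ nontrivial events $\{R_k>r\}$. Apply Bernstein's inequality and a union bound. With probability at least $1-h$, the probability $p$ and empirical frequency $\hat p$ of each of them satisfy
\[
|\hat p-p|\le\sqrt{\frac{2pw}\tau}+\frac{2w}{3\tau}\le\beta p+\frac{2w}{\beta\tau}.
\]
The function $p\mapsto\min\{-\log(1-p),\Lambda\}$ is at least $p$, and has Lipschitz constant $e^\Lambda\le2/h$. Therefore
\[
|\bar H'_k-\bar H_k|\le\frac\gamma2\bar H_k+\frac{16w}{\gamma h^2\tau}\le\frac\gamma2\bar H_k+\frac\zeta2 .
\]
This implies \eqref{eq:close}, so Step~1 applies to all $S$ at once. On the remaining event the distance is at most $2$. The expectation is thus at most $24h+2h$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
The earlier proofs use $K$ only as an upper bound on the number of users, so they apply to each active set.

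1) Suppose $k$ is active and $Q_k(n)>2V$. Total throughputs lie in $[0,1]$, so adding $k$ to a set that omits it raises the empirical objective by more than $1$. Theorem~\ref{th:select} then forces $k\in S_n$. A queue therefore never grows from a value above $2V$, and $Q_k(n)\le2V+1$ for all $n$. Now sum, over the interval, the inequality
\[
Q_k(n+1)-Q_k(n)\ge\mathbf 1_{\{k\in\mathcal K_n\setminus S_n\}}-\epsilon_k\mathbf 1_{\{k\in\mathcal K_n\}} .
\]

2) Let $S^\circ_n$ be chosen from $Z_n$ by any admission rule feasible in \eqref{eq:opt}, and let $T^\circ$ be its value. Combine \eqref{eq:sharp} for the empirical law with Lemma~\ref{lem:learn}. The expected loss is at most $12h+2\cdot26h\le\delta$. Since $Z_n$ is independent of $Q(n)$, comparison with $S^\circ_n$ gives
\[
\E\Big[VT_{Z_n}(S_n)+\sum_{k\in S_n}Q_k(n)\,\Big|\,Q(n)\Big]\ge V(T^\circ-\delta)+\sum_kQ_k(n)(1-\epsilon_k)\PP(k\in\mathcal K_n).
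\]
Let $W(n)=\frac12\sum_kQ_k(n)^2$. The queue update gives
\[
W(n+1)-W(n)\le\frac K2+\sum_kQ_k(n)\big((1-\epsilon_k)\mathbf 1_{\{k\in\mathcal K_n\}}-\mathbf 1_{\{k\in S_n\}}\big).
\]
Hence $\E[W(n+1)-W(n)]\le K/2+V(\E\,T_{Z_n}(S_n)-T^\circ+\delta)$. Sum over $n\le N$, use $W(1)=0$ and $W(N+1)\ge0$, and take the supremum over $T^\circ$.

3) Condition on the past, on $Z_n$ and on the learning slots. This fixes $u$ and $x=x^{S_n}_{Z_n}$. There remain $\ell'=\ell_n-\tau\ge K/h^2$ slots. Let $\bar\mu$ be the average of $\mu(t)$ over them.

Since $\|u\|_1\le e^{9h}$ and $u,\mu(t)\ge0$, we have $\|u-\mu(t)\|_2^2\le3$. Projection is nonexpansive, so for every $\lambda^*\in\{0,1\}^{S_n}$,
\[
2h(\lambda^*-\lambda(t))\cdot(u-\mu(t))\le\|\lambda(t)-\lambda^*\|_2^2-\|\lambda(t+1)-\lambda^*\|_2^2+3h^2 .
\]
Summing over $t$ and maximizing over $\lambda^*$ gives
\[
\|(u-\bar\mu)^+\|_1\le\frac1{\ell'}\sum_t\lambda(t)\cdot(u-\mu(t))+\frac K{2h\ell'}+\frac{3h}2 .
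\]
The scheduler maximizes $\lambda(t)\cdot\mu(t)$, and $x$ is feasible. So $\E[\lambda(t)\cdot\mu(t)\mid\lambda(t)]\ge\lambda(t)\cdot x$, and it follows that
\[
\E\|(u-\bar\mu)^+\|_1\le\|(u-x)^+\|_1+2h .
\]
Moreover $\bar x(n)\ge(1-h)\bar\mu$ and $\|\bar\mu\|_1\le1$. Hence $\E\|(x-\bar x(n))^+\|_1\le\|x-u\|_1+3h$. Remove the conditioning. By \eqref{eq:sharp} and Lemma~\ref{lem:learn}, the right side has mean at most $22h+26h+3h\le\delta$.

The bound on delivered throughput follows from 2) and 3). The operation counts follow from Theorem~\ref{th:select} with $s_{\min}=0$.
\end{IEEEproof}

\end{document}
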